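\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\Cay}{\operatorname{Cay}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\head}{\operatorname{head}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sn}{\mathbb{S}_n}

\title{A Short Proof of the Symmetry Reduction for the\\
Nearest Neighbour Compliance Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On many quantum devices, a two-qubit gate can be executed only if its qubits
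occupy neighbouring vertices of a coupling graph. The nearest neighbour
compliance problem (NNCP) is to run a fixed sequence of $m$ two-qubit gates on
$n$ qubits, placed on a connected coupling graph with $n$ vertices, using as few
SWAP gates as possible. De Meijer, Gijswijt and Sotirov used symmetry to reduce
a shortest path model of the NNCP to a smaller linear program and to a
generalized network flow problem. They deduced that the NNCP is solvable in
polynomial time if the coupling graph has $\Omega((n-r)!)$ automorphisms for a
constant $r$. We give a short proof of these results. For the complexity result
it suffices to record which pairs of qubits are currently adjacent. On a
coupling graph with edge set $E$, this gives a breadth-first search with running
time $O((m+n^2)\,|E|\,n!/|\Aut(E)|)$, which solves no linear program and does
not need the automorphism group. We also show that the reduced linear program
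is always an ordinary shortest path problem in rescaled variables.
\end{abstract}

\section{Introduction}

A quantum circuit prescribes a sequence of gates, each of which may be assumed
to act on at most two qubits. The hardware specifies, through its coupling
graph, the pairs of locations on which a two-qubit gate can be executed. Qubits
that are too far apart must first be brought together by SWAP gates, each of
which exchanges the contents of two neighbouring locations. Since every extra
gate is a source of error, one wants to insert as few of them as possible. When
the initial placement is free and the order of the gates is fixed, this is the
nearest neighbour compliance problem (NNCP).

The problem is NP-hard in general, see Siraichi et al.~\cite{Siraichi}. With a
prescribed initial placement it is NP-hard already on paths, see Ito et
al.~\cite{Ito}. An exact model, due to Matsuo and Yamashita~\cite{Matsuo} and
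Mulderij~\cite{Mulderij}, is a shortest path problem in a graph $X$ that has one
layer for each gate and $n!$ vertices in each layer.

De Meijer, Gijswijt and Sotirov~\cite{MGS} reduce this model by symmetry. They
determine a group $G_X$ of automorphisms of $X$ and average the solutions of the
shortest path linear program (LP) over $G_X$, following B\"odi et
al.~\cite{Bodi}. The result is a reduced LP, which they rewrite as a generalized
network flow problem. By counting its variables, they conclude that the NNCP is
polynomial time solvable on coupling graphs with $\Omega((n-r)!)$ automorphisms,
for constant $r$~\cite[Theorem~4.2]{MGS}. The closest precursor of our algorithm
is in Section~4.4 of the revised version of their paper. There they observe that
the reduced LP is a shortest path problem if the circuit itself has no symmetry,
and they give a dynamic program over the cosets of the automorphism group of the
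coupling graph. That program starts from coset representatives and from the
distances between cosets.

Two standard ideas enter our proof. The first is that walks in the quotient of a
state space lift to the state space. It underlies symmetry reduction in model
checking~\cite{Emerson} and in planning~\cite{Pochter,Domshlak}. In qubit
routing, Ito et al.~\cite{Ito} search a graph of compressed placements when the
coupling graph is a path. The second idea is that some generalized flow problems
can be rescaled to ordinary ones, see Glover and Klingman~\cite{Glover}. For
maximum flows, passing to the quotient by a group also appears
in~\cite[Appendix~A.2]{Martinsson}.

\subsection*{Main results and outline}

We reprove the symmetry reduction of~\cite{MGS} and its complexity consequence
for all connected coupling graphs and all sequences of two-qubit gates.

Our main observation is that a placement of the qubits matters only through the
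set of qubit pairs that it makes adjacent. This set is a copy of the coupling
graph on the qubits. It determines which gates can be executed, which SWAP gates
are available, and the copy that results from each SWAP gate. There are only
$N=n!/|\Aut(E)|$ copies, where $E$ is the edge set of the coupling graph.
Breadth-first search over them solves the NNCP in time $O((m+n^2)|E|N)$, see
Theorem~\ref{thm:main}. The polynomial time result of~\cite{MGS} is then
immediate, see Corollary~\ref{cor:poly}. The copies correspond to the cosets
used in~\cite{MGS}. The gain is that a copy can be written down, updated and
compared with another copy without any knowledge of the group.

The same lifting argument applies to the whole group $G_X$.
Theorem~\ref{thm:lp} shows that the reduced LP and the generalized network flow
problem of~\cite{MGS} are both rescalings of the shortest path problem in the
quotient $X/G_X$. This holds whether or not the circuit has symmetries, and it
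proves the two formulations correct without averaging.
Proposition~\ref{prop:size} recovers their exact sizes.

Section~\ref{sec:nncp} describes the problem and the graph $X$, and
Section~\ref{sec:sym} describes the group $G_X$. The reductions are proved in
Section~\ref{sec:red}. The complexity result uses only
Sections~\ref{sec:nncp}, \ref{sec:lift} and~\ref{sec:copies}. None of these
results needs $G_X$ to be the full automorphism group of $X$. For completeness,
Appendix~\ref{app} derives that fact, for non-complete coupling graphs with
$n\ge5$, from the theorem on Cayley graphs that is also quoted in~\cite{MGS}.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$ and $\Sn$ for the symmetric group on $[n]$, with
products read from right to left. A \emph{pair} is a two-element subset of
$[n]$. Permutations act elementwise on pairs and on sets of pairs. For a pair
$e=\{i,j\}$, let $\sigma_e$ be the transposition $(i\;j)$. Then
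\begin{equation}\label{eq:conj}
  \tau\sigma_e=\sigma_{\tau(e)}\tau \qquad\text{for all }\tau\in\Sn .
\end{equation}
For a set $E$ of pairs, $\Aut(E)=\{b\in\Sn: b(E)=E\}$. Directed graphs may have
loops and parallel arcs, and $\delta^+(v)$ and $\delta^-(v)$ are the sets of
arcs with tail $v$ and with head $v$, respectively. Running times refer to the
unit-cost random access machine.

\section{Nearest neighbour compliance problem}\label{sec:nncp}

\subsection{Formulation of the problem}

Both the qubits and the locations are numbered by $[n]$, where $n\ge2$. The
\emph{coupling graph} is a connected graph $([n],E)$ on the locations. By
connectivity, $T=\{\sigma_e:e\in E\}$ generates $\Sn$. A \emph{circuit} is a
sequence $g^1,\dots,g^m$ of pairs of qubits, called gates, where $m\ge1$.

A \emph{qubit order} $\tau\in\Sn$ places qubit $\tau(i)$ at location $i$. Thus
$\tau(E)$ is the set of pairs of adjacent qubits, and $\tau$ \emph{complies}
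with a gate $g$ if $g\in\tau(E)$. A SWAP gate on an edge $e\in E$ changes $\tau$
into $\tau\sigma_e$. Let $J_T(\tau,\tau')$ be the least number of SWAP gates
that change $\tau$ into $\tau'$.

\begin{definition}[NNCP]
Given the coupling graph and the circuit, find qubit orders
$\tau^1,\dots,\tau^m$ such that $\tau^k$ complies with $g^k$ for every $k$ and
$\sum_{k=1}^{m-1}J_T(\tau^k,\tau^{k+1})$ is minimal. We denote the minimum by
$\OPT$.
\end{definition}

\subsection{The shortest path model}

The graph $X$ of~\cite{Matsuo,Mulderij} has a source $s$, a sink $t$, and a
vertex $(\tau,k)$ for each $\tau\in\Sn$ and $k\in[m]$. The vertices $(\tau,k)$
with fixed $k$ form \emph{layer} $k$. Reading $(\tau,m+1)$ as $t$, the arcs are
\[
\begin{array}{llll}
 D^0: & s\to(\tau,1) & \text{for all }\tau, & \text{of cost }0,\\[2pt]
 A^k: & (\tau,k)\to(\tau\sigma_e,k) & \text{for all }\tau\text{ and }e\in E,
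      & \text{of cost }1,\\[2pt]
 D^k: & (\tau,k)\to(\tau,k+1) & \text{for all }\tau\text{ with }g^k\in\tau(E),
      & \text{of cost }0,
\end{array}
\]
where $k\in[m]$. We call $e$ the \emph{label} of the corresponding arc of $A^k$.

\begin{lemma}[\cite{Matsuo,Mulderij}]\label{lem:model}
A cheapest $(s,t)$-walk in $X$ has cost $\OPT$, and the qubit orders at which it
leaves the layers form an optimal solution of the NNCP.
\end{lemma}

\begin{proof}
An $(s,t)$-walk leaves layer $k$ exactly once, at an order $\tau^k$ that
complies with $g^k$. Inside layer $k+1$ it pays at least
$J_T(\tau^k,\tau^{k+1})$. Conversely, for any compliant orders
$\tau^1,\dots,\tau^m$, there is a walk that enters layer $1$ at $\tau^1$ and
pays exactly these amounts.
\end{proof}

\section{Symmetries in $X$}\label{sec:sym}

In this section we recall the group used in~\cite{MGS} and count its orbits. Let
\[
  S=\{a\in\Sn: a(g^k)=g^k\text{ for all }k\in[m]\},\qquad
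  G_X=S\times\Aut(E).
\]
The group $S$ is denoted by $\Sn(\mathcal F)$ in~\cite{MGS}. To find its order,
view the gates as the edges of a graph on the qubits, with $f$ isolated vertices
and $p$ components of size two. An element of $S$ fixes every vertex of degree
at least two, and hence also the neighbours of such a vertex. It can flip each
component of size two and permute the isolated vertices freely. Therefore
$|S|=2^pf!$.

Let $(a,b)\in G_X$ fix $s$ and $t$ and send $(\tau,k)$ to $(a\tau b^{-1},k)$.
This action preserves the arcs of $X$ and their costs, because
\begin{equation}\label{eq:action}
  a(\tau\sigma_e)b^{-1}=(a\tau b^{-1})\sigma_{b(e)}
  \qquad\text{and}\qquad
  (a\tau b^{-1})(E)=a(\tau(E)).
\end{equation}
Orbits on arcs are called \emph{orbitals}. Put
$B_\tau=\{b\in\Aut(E):\tau b\tau^{-1}\in S\}$, and let $E/B_\tau$ be the set of
orbits of $B_\tau$ on $E$. The following counts are those
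of~\cite[Table~1]{MGS}.

\begin{proposition}\label{prop:size}
Let $w(\tau)=|B_\tau|/(2^pf!\,|\Aut(E)|)$. Under $G_X$, each layer has
$\sum_\tau w(\tau)$ orbits. For $k\in[m]$, the numbers of orbitals in $D^0$,
$A^k$ and $D^k$ are, respectively,
\[
  \sum_{\tau\in\Sn}w(\tau),\qquad
  \sum_{\tau\in\Sn}w(\tau)\,|E/B_\tau|,\qquad
  \sum_{\tau:\ g^k\in\tau(E)}w(\tau).
\]
\end{proposition}

\begin{proof}
The stabilizer of $(\tau,k)$ is $\{(\tau b\tau^{-1},b):b\in B_\tau\}$, so its
orbit has $1/w(\tau)$ elements. Hence the weights $w$ add up to $1$ on every
orbit. By~\eqref{eq:action}, the stabilizer acts on the labels of the arcs
leaving $(\tau,k)$ as $B_\tau$ acts on $E$. So the orbit of $(\tau,k)$ is left
by $|E/B_\tau|$ orbitals of $A^k$. It is left by one orbital of $D^k$ if
$g^k\in\tau(E)$ and by none otherwise. Finally, each orbit of layer $1$ is
entered by one orbital of $D^0$.
\end{proof}

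\section{Symmetry reduction for the NNCP}\label{sec:red}

We first state the lifting principle. We then apply it twice: to obtain the
algorithm, and to obtain the reduced formulations of~\cite{MGS}.

\subsection{Lifting of walks}\label{sec:lift}

Let $Y$ be a directed graph with arc costs and with two vertices that are again
called $s$ and $t$. Let $\pi$ map the vertices and arcs of $X$ to those of $Y$,
respecting tails, heads and costs, with $\pi(s)=s$ and $\pi^{-1}(t)=\{t\}$. We
call $\pi$ a \emph{projection} if it maps $\delta^+(v)$ onto $\delta^+(\pi(v))$
for every vertex $v$ of $X$.

\begin{lemma}\label{lem:lift}
Let $\pi:X\to Y$ be a projection. A shortest $(s,t)$-path in $Y$ has cost
$\OPT$, and it is the image of a cheapest $(s,t)$-walk in $X$.
\end{lemma}

\begin{proof}
Every $(s,t)$-walk in $X$ maps to an $(s,t)$-walk in $Y$ of the same cost.
Conversely, given an $(s,t)$-walk in $Y$, start at $s$ in $X$ and repeatedly
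follow an outgoing arc whose image is the next arc of the given walk. Such an
arc exists since $\pi$ is a projection. The resulting walk has the same cost and
ends in $\pi^{-1}(t)=\{t\}$. Now apply Lemma~\ref{lem:model}.
\end{proof}

\subsection{Search over copies of the coupling graph}\label{sec:copies}

A \emph{copy} is a set of pairs of the form $\tau(E)$ with $\tau\in\Sn$. By the
orbit-stabilizer theorem, the number of copies is
\[
  N=n!/|\Aut(E)|.
\]
For instance, a copy of a star with $n\ge3$ vertices is given by the qubit at
its centre, and $N=n$.

Let $Y$ be the graph with vertices $s$, $t$ and $(K,k)$, where $K$ is a copy and
$k\in[m]$. Reading $(K,m+1)$ as $t$, its arcs are
\[
\begin{array}{lll}
 s\to(K,1) & \text{for all }K, & \text{of cost }0,\\[2pt]
 (K,k)\to(\sigma_h(K),k) & \text{for all }K\text{ and }h\in K,
     & \text{of cost $1$, with label $h$},\\[2pt]
 (K,k)\to(K,k+1) & \text{for all }K\text{ with }g^k\in K, & \text{of cost }0.
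\end{array}
\]

\begin{theorem}\label{thm:main}
For every connected coupling graph and every circuit, an optimal solution of the
NNCP can be computed from $E$ and $g^1,\dots,g^m$ in time
\[
  O\!\left((m+n^2)\,|E|\,\frac{n!}{|\Aut(E)|}\right).
\]
\end{theorem}

\begin{proof}
Send $(\tau,k)$ to $(\tau(E),k)$, the arc leaving it with label $e$ to the arc
with label $\tau(e)$, and the arcs of cost $0$ to their counterparts in $Y$.
Heads are respected, since~\eqref{eq:conj} gives
$(\tau\sigma_e)(E)=\sigma_{\tau(e)}(\tau(E))$. As $e$ runs through $E$, the
label $\tau(e)$ runs through $\tau(E)$, and the condition for leaving a layer is
the same in both graphs. So this map is a projection. By
Lemmas~\ref{lem:model} and~\ref{lem:lift}, it remains to build $Y$, to find a
shortest path, and to lift it.

\emph{Building $Y$.} Run a breadth-first search from the copy $E$, using the
moves $K\mapsto\sigma_h(K)$ for $h\in K$. It reaches all copies because $T$
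generates $\Sn$. With each copy $K$ store an order $\tau_K$ such that
$\tau_K(E)=K$: take $\tau_E=\id$, and store $\sigma_h\tau_K$ when $\sigma_h(K)$
is first reached. Keep the adjacency matrices of the copies in a binary trie.
Then each of the $N|E|$ moves takes time $O(n^2)$. From the list of moves, $Y$
is written down in time $O(m|E|N)$.

\emph{Finding a path.} The graph $Y$ has $O(m|E|N)$ arcs, all of cost $0$ or
$1$. Breadth-first search with a double-ended queue finds a shortest
$(s,t)$-path in time $O(m|E|N)$.

\emph{Lifting it.} If the path begins with $s\to(K,1)$, start with
$\tau=\tau_K$. At an arc with label $h$, replace $\tau$ by $\sigma_h\tau$. On
leaving layer $k$, output $\tau^k=\tau$. The path has at most $mN+1$ arcs, and
each takes time $O(n)=O(|E|)$.
\end{proof}

This proves Theorem~4.2 and Corollary~4.3 of~\cite{MGS}, with explicit running
times.

\begin{corollary}\label{cor:poly}
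Let $r\ge0$ be a fixed integer. On connected coupling graphs with
$|\Aut(E)|=\Omega((n-r)!)$, the NNCP is solvable in time $O((m+n^2)|E|n^r)$. In
particular, for fixed $r\ge1$ it is solvable in time $O((m+n^2)n^{r+1})$ on the
biclique $K_{r,n-r}$, which for $r=1$ is the star.
\end{corollary}

\begin{proof}
We have $n!/(n-r)!\le n^r$. The biclique has at most $rn$ edges and at least
$(n-r)!$ automorphisms.
\end{proof}

\subsection{Reduced LP and flow formulations}\label{sec:lp}

Let $G$ be a subgroup of $G_X$. The case treated in~\cite{MGS} is $G=G_X$. The
quotient graph $X/G$ has the orbits $O$ of $G$ as vertices and the orbitals $W$
as arcs. An orbital $W$ goes from the orbit $\tail(W)$ of its tails to the orbit
$\head(W)$ of its heads, and its cost $c_W$ is the common cost of its arcs. We
identify the orbits $\{s\}$ and $\{t\}$ with $s$ and $t$.

Since $G$ is transitive on each orbit, every vertex of $\tail(W)$ is left by the
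same number $d^+(W)\ge1$ of arcs of $W$. Likewise, every vertex of $\head(W)$ is
entered by the same number $d^-(W)\ge1$. Counting the arcs of $W$ gives
\begin{equation}\label{eq:count}
  |W|=d^+(W)\,|\tail(W)|=d^-(W)\,|\head(W)|.
\end{equation}

Put $\beta_s=1$, $\beta_t=-1$ and $\beta_O=0$ for all other orbits. The reduced
LP of~\cite{MGS} is
\begin{equation}\tag{RSPP}\label{RSPP}
\begin{aligned}
 \min\ &\sum_W c_W|W|\,\lambda_W\\
 \text{s.t.}\ &\sum_{W\in\delta^+(O)}d^+(W)\lambda_W
   -\sum_{W\in\delta^-(O)}d^-(W)\lambda_W=\beta_O\quad\forall O,
   \qquad 0\le\lambda_W\le1\quad\forall W.
\end{aligned}
\end{equation}
For the trivial group this is the unreduced shortest path LP of $X$. In general
it is that LP with the variables in each orbital set equal. The generalized
network flow problem of~\cite{MGS} is\footnote{In~\cite{MGS} the multiplier of
an orbital leaving $s$ is printed as $1$. The substitution described there
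yields $d^-(W)/d^+(W)=1/|W|$, which is the value used here.}
\begin{equation}\tag{GNFP}\label{GNFP}
\begin{aligned}
 \min\ &\sum_W \frac{c_W|W|}{d^+(W)}\,\varphi_W\\
 \text{s.t.}\ &\sum_{W\in\delta^+(O)}\varphi_W
   -\sum_{W\in\delta^-(O)}\frac{d^-(W)}{d^+(W)}\,\varphi_W=\beta_O\quad\forall O,
   \qquad 0\le\varphi_W\le d^+(W)\quad\forall W.
\end{aligned}
\end{equation}
We compare both with the ordinary shortest path LP of $X/G$:
\begin{equation}\tag{QSPP}\label{QSPP}
\begin{aligned}
 \min\ &\sum_W c_W z_W\\
 \text{s.t.}\ &\sum_{W\in\delta^+(O)}z_W-\sum_{W\in\delta^-(O)}z_W=\beta_O
   \quad\forall O,\qquad 0\le z_W\le|W|\quad\forall W.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:lp}
For every connected coupling graph, every circuit and every subgroup $G$ of
$G_X$, the following hold.
\begin{enumerate}
\item[(i)] A shortest $(s,t)$-path in $X/G$ has cost $\OPT$ and lifts to an
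optimal solution of the NNCP.
\item[(ii)] The substitutions $\varphi_W=d^+(W)\lambda_W$ and
$z_W=|W|\lambda_W$ turn \eqref{RSPP} into \eqref{GNFP} and \eqref{QSPP},
respectively.
\item[(iii)] All three programs have optimal value $\OPT$, with or without the
upper bounds on the variables. The support of any optimal solution contains an
$(s,t)$-path of $X/G$, and every such path is shortest.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The quotient map is a projection, because $d^+(W)\ge1$ for every $W$. Apply
Lemmas~\ref{lem:model} and~\ref{lem:lift}.

(ii) The first substitution is immediate. For the second, multiply the equation
of $O$ in~\eqref{RSPP} by $|O|$. By~\eqref{eq:count}, each term becomes
$\pm|W|\lambda_W=\pm z_W$. The right-hand side is unchanged, since $|O|=1$
whenever $\beta_O\neq0$.

(iii) By (ii) it suffices to treat~\eqref{QSPP}. A nonnegative $(s,t)$-flow of
value $\nu\ge0$ is a nonnegative combination of cycles and $(s,t)$-paths, in
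which the paths have total weight $\nu$ (flow decomposition,
see~\cite[Chapter~3]{AMO}). By (i), it costs at least $\nu\cdot\OPT$. The
incidence vector of a shortest path is feasible and costs $\OPT$, so this is the
optimal value. If $z$ is optimal, the decomposition gives an $(s,t)$-path in its
support. For any such path $P$, subtracting a small $\varepsilon>0$ along $P$
leaves a flow of value $1-\varepsilon$. Hence
$\OPT-\varepsilon\,c(P)\ge(1-\varepsilon)\OPT$, that is, $c(P)\le\OPT$.
\end{proof}

The scaled program (RSPP$'$) of~\cite{MGS} arises from~\eqref{RSPP} by
multiplying all variables by $|\Aut(E)|$ and dropping the upper bounds, so it is
covered as well.

\begin{remark}
The graph $Y$ of Section~\ref{sec:copies} is the quotient of $X$ by
$\{\id\}\times\Aut(E)$. Indeed, $\tau'(E)=\tau(E)$ holds exactly when
$\tau'=\tau b^{-1}$ for some $b\in\Aut(E)$, and in that case
$\tau'(e')=\tau(e)$ holds exactly when $e'=b(e)$. Consequently $X/G_X=Y/S$. The
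group $S$ is generated by fewer than $n$ transpositions that can be read off
from the circuit. So its orbits on $Y$, and with them $X/G_X$, can be found by
graph search in time polynomial in $m$, $n$ and $N$.

As a check, $Y$ has $N+m|E|N+m|E|N/\binom n2$ arcs. For $n=6$ and $m=5$ this
gives $1980$, $166$ and $655$ on the cycle, the star and $K_{2,4}$. These are
the numbers of variables reported in~\cite[Tables~3--5]{MGS} for the instances
of that size, all of which have trivial $S$.
\end{remark}

\section{Conclusions}

The symmetry reduction of the NNCP rests on one fact: walks in a quotient of $X$
lift to $X$ at the same cost. The reduced LP is a shortest path problem in the
quotient, and by~\eqref{eq:count} the multipliers of the generalized flow are
ratios of orbit sizes, which disappear on rescaling. Representing a qubit order
by its set of adjacent pairs carries out the reduction by $\Aut(E)$ without
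computing that group. The resulting algorithm is polynomial whenever the number
of copies of the coupling graph is polynomial in $n$. For coupling graphs with
few automorphisms, such as paths and cycles, its running time remains factorial.

\appendix
\section{The full automorphism group of $X$}\label{app}

Nothing above depends on this appendix. Each layer of $X$ induces the Cayley
graph $\Cay(\Sn,T)$. Consider the following property of the coupling graph.
\begin{itemize}
\item[(P)] Every automorphism of $\Cay(\Sn,T)$ has the form
$\tau\mapsto a\tau b^{-1}$ with $a\in\Sn$ and $b\in\Aut(E)$.
\end{itemize}
Gijswijt and De Meijer~\cite[Theorem~1 and Corollary~2]{GM} prove (P) for every
connected, non-complete coupling graph with $n\ge5$. We do not reprove their
theorem. From (P), it is deduced in~\cite[Section~3.2]{MGS} that $X$ has no
symmetries beyond $G_X$. The following is a shortened form of that deduction.

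\begin{proposition}
Let the coupling graph be connected, satisfy {\rm(P)}, and be neither complete
nor a $4$-cycle. Then every automorphism of $X$ is induced by exactly one
element of $G_X$.
\end{proposition}

\begin{proof}
Note that $n\ge3$. Let $F^k=\{\tau:g^k\in\tau(E)\}$. We first show that, for
$a,b\in\Sn$,
\begin{equation}\label{eq:rigid}
  a\tau=\tau b\ \text{ for all }\tau\in F^k
  \quad\Longrightarrow\quad a=b=\id .
\end{equation}
Given $e\in E$, choose $\tau$ with $\tau(e)=g^k$. Both $\tau$ and $\tau\sigma_e$
lie in $F^k$, so $\tau b\sigma_e=a\tau\sigma_e=\tau\sigma_e b$. Thus $b$
commutes with the generating set $T$. As $\Sn$ has trivial centre, $b=\id$, and
then $a=\id$. In particular, $G_X$ acts faithfully.

Let $\rho$ be an automorphism of $X$. The strong components of $X$ are $\{s\}$,
the layers and $\{t\}$. They are linearly ordered by reachability, so $\rho$
preserves each of them. By (P), $\rho$ acts on layer $k$ as
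$\tau\mapsto a_k\tau b_k^{-1}$. It preserves $D^k$, so for $k<m$ its actions on
layers $k$ and $k+1$ agree on $F^k$. Applying~\eqref{eq:rigid} to
$a_k^{-1}a_{k+1}$ and $b_k^{-1}b_{k+1}$ shows that a single $(a,b)$ describes
$\rho$ on all layers.

It remains to show that $a\in S$. Suppose that $h=a^{-1}(g^k)$ differs from
$g^k$ for some $k$, and let $j=|h\cap g^k|\in\{0,1\}$. Since $\rho$ preserves
$F^k$, we have $g^k\in\tau(E)$ if and only if $h\in\tau(E)$, for every $\tau$.
Hence any two pairs of locations with exactly $j$ common elements are both edges
or both non-edges. If $j=1$, this forces the coupling graph to be complete. The
same holds if $j=0$ and $n\ge5$, because two intersecting pairs are then both
disjoint from some third pair. If $j=0$ and $n=4$, then $E$ is a union of
perfect matchings, so the connected coupling graph is a $4$-cycle or complete.
All these cases are excluded.
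\end{proof}

\end{document}
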